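# A short proof of the optimality of Ledoit-Wolf linear shrinkage with unknown mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Oriol and Miot proved that Ledoit-Wolf shrinkage of a large covariance matrix remains asymptotically optimal when the mean has to be estimated. Their argument expands several variances into sums over as many as eight sample indices, and it builds on the proofs of Ledoit and Wolf for a known mean. We give a short, self-contained proof. A one-line moment inequality controls the fluctuations of the empirical covariance, and the sample mean is removed by the triangle inequality. The proof covers all four of their estimators, does not use the third of their three assumptions, and gives the rate $n^{-1/2}$.

## 1. Introduction and related work

When the dimension $p$ is comparable to the sample size $n$, the empirical covariance $S$ is in general a poor estimator of the covariance matrix $\Sigma$. Ledoit and Wolf [1] replaced it with a data-driven combination of $S$ and the identity. For a known mean, they showed that no other such combination is asymptotically better. Their hypotheses are a bound on $p/n$, a bound on eighth moments, and a decay condition on the joint moments of four distinct coordinates.

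Later work treats other models. Bartz and Müller [2] prove consistency under assumptions designed to leave the covariance structure unrestricted. Bodnar, Gupta and Parolya [3] obtain almost sure optimality of a related estimator, for linear images of vectors with iid entries. Touloumis [4] handles an unknown mean with U-statistics, in a linear model whose mixed moments factorize up to order four.

The closest work is that of Oriol and Miot [5], who carry the results of [1] over to an unknown mean without such a model. Theirs is the only proof of this theorem that we know. It splits $\|S\|^2$ into five sums, takes the variances of two of them from [1], and bounds the others by counting graphs of coinciding indices. A second expansion, with ten sums, handles the estimated error of $S$. Exact bias computations and a lemma of [1] on random ratios complete the argument.

We replace these steps with three observations.

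- Two independent centered samples satisfy $\mathbb E[(y_1^\top y_2)^4]=O(p^3)$, whatever the dependence between their coordinates. This takes one line and replaces the condition on four coordinates.
- In the normalized Frobenius norm, estimating the mean moves $S$ by $O(n^{-1/2})$. We discard this perturbation before squaring, so the expansions never arise.
- The squared distance to each oracle is bounded by the errors of a few scalars, through a deterministic inequality with no denominator.

Several ingredients are borrowed. The separation of equal and distinct sample indices, the comparison of $\bar b^2$ with a sum of independent terms, the treatment of the threshold and the formula for $\Sigma^{**}$ come from [1]. Our Lemma 4 is an explicit substitute for Lemma A.1 of [1]. The orthogonality used in Appendix A.3 is that of degenerate U-statistics, which goes back to Hoeffding [6]. Viewing the sample mean as a rank-one perturbation is customary for limiting spectra [7]; we measure that perturbation in norm. No result of these papers is assumed in the proofs.

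## 2. Notation, definitions and hypotheses

The setting is that of [5]. We take $n\ge4$. The dimension and the distribution may depend on $n$, and this dependence is left implicit.

**Notation 1.** The samples $x_1,\dots,x_n\in\mathbb R^p$ are iid with covariance $\Sigma=\Gamma\Lambda\Gamma^\top$, where $\Gamma$ is orthogonal and $\Lambda$ is diagonal. The vector $y_k=\Gamma^\top(x_k-\mathbb E[x_k])$ has coordinates $y_{ik}$. A bar over a vector denotes the average over $k$, and $\tilde x_k=x_k-\bar x$.

**Notation 2.** Vectors carry the Euclidean norm $|\cdot|$. Matrices carry the inner product $\langle A,B\rangle=\mathrm{tr}(AB^\top)/p$ and its norm $\|\cdot\|$. Thus $\|I\|=1$ and $\|uv^\top\|=|u||v|/\sqrt p$.

Only two hypotheses are needed.

**Assumption 1.** $p/n\le K_1$, where $K_1$ does not depend on $n$.

**Assumption 2.** $\frac1p\sum_{i=1}^p\mathbb E[y_{i1}^8]\le K_2$, where $K_2$ does not depend on $n$.

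**Notation 3.** For a random scalar, vector or matrix $U$, we write $U=O_q(\epsilon)$ if the $q$-th moment of its norm is at most $C\epsilon^q$. All constants, including those in $O(\cdot)$, depend only on $K_1$ and $K_2$.

**Definition 1** (*Empirical covariance and scalars*). Let $S=\frac1{n-1}\sum_k\tilde x_k\tilde x_k^\top$, and
$$\mu=\langle\Sigma,I\rangle,\quad \alpha^2=\|\Sigma-\mu I\|^2,\quad \beta^2=\mathbb E[\|S-\Sigma\|^2],\quad \delta^2=\mathbb E[\|S-\mu I\|^2].$$
Since $\mathbb E[S]=\Sigma$, we have $\delta^2=\alpha^2+\beta^2$. The sample counterparts of $\mu$, $\delta^2$ and $\beta^2$ are
$$m=\langle S,I\rangle,\qquad d^2=\|S-mI\|^2,\qquad \bar b^2=\frac1{n^2}\sum_k\Big\|\frac n{n-1}\tilde x_k\tilde x_k^\top-S\Big\|^2.$$

**Definition 2** (*Oracles*). With the convention $0/0=0$, let
$$\Sigma^*=\mu I+\frac{\alpha^2}{\delta^2}(S-\mu I),$$
and let $\Sigma^{**}$ be the orthogonal projection of $\Sigma$ onto $\mathrm{span}(I,S)$. These are the best combinations of $I$ and $S$ with deterministic and with random coefficients, respectively.

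**Definition 3** (*The four estimators of [5]*). Consider three estimates of $\beta^2$:
$$B_{\rm u}=\frac{\bar b^2-c_1^fd^2-c_2^fm^2}{c_0^f},\qquad B_{\rm r}=\frac1{(n-1)^2}\sum_k\|\tilde x_k\tilde x_k^\top-S\|^2,\qquad B_{\rm m}=\bar b^2,$$
where
$$c_0^f=\frac{(n-2)(n-3)}{(n-1)^2},\qquad c_1^f=\frac{n-3}{n(n-1)^2},\qquad c_2^f=c_1^f+\frac p{n(n-1)}.$$
For $v\in\{\mathrm u,\mathrm r,\mathrm m\}$, set
$$b_v^2=\min\big((B_v)_+,d^2\big),\qquad a_v^2=d^2-b_v^2,\qquad S_v^*=mI+\frac{a_v^2}{d^2}(S-mI).$$
The estimator proposed by Oriol and Miot is $S^*_{\rm u}$. The ScikitLearn estimator is $S_{\rm s}^*=\frac{n-1}nS_{\rm m}^*$.

**Remark 1.** The constants $c_j^f$ are those of [5, Lemma 9], written in closed form. In the notation of that paper, $c_1=\frac{n-2}{n(n-1)^2}$, $c_0=\frac{(n-2)^2}{n(n-1)}-c_1$ and $c_2=(p+1)c_1$. The ratios $q_j/(1-q_1-q_2)$ for $j=0,1,2$ equal $\frac1p$, $\frac1{p(n-2)}$ and $\frac{p-1}{p(n-2)}$.

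## 3. Theoretical results

Assumptions 1 and 2 are in force throughout this section. The Appendix contains the proofs. We begin with the moment inequality on which the argument rests.

**Lemma 1.** $\mathbb E[(y_1^\top y_2)^4]\le K_2\,p^3$.

It implies that the loss of $S$ is nearly deterministic, and that $\bar b^2$ estimates it.

**Lemma 2** (*Error of the empirical covariance*). *We have $\|\Sigma\|=O(1)$, $S=O_4(1)$ and*
$$\|S-\Sigma\|^2=\beta^2+O_2(n^{-1/2}),\qquad \bar b^2=\beta^2+O_2(n^{-1/2}).$$
*Moreover, $m-\mu$ and $L:=\langle S-\Sigma,\Sigma-\mu I\rangle$ are $O_4(n^{-1/2})$.*

The remaining scalars follow by algebra.

**Lemma 3** (*Estimators of $\delta^2,\beta^2,\alpha^2$*). *For $v\in\{\mathrm u,\mathrm r,\mathrm m\}$, the differences $d^2-\delta^2$, $b_v^2-\beta^2$ and $a_v^2-\alpha^2$ are $O_2(n^{-1/2})$.*

The next lemma passes from scalars to matrices. It holds for every realization of the sample, however small $d$ and $\delta$ may be.

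**Lemma 4** (*Distance to the oracles*). *Let $0\le a^2\le d^2$ and $S^*=mI+\frac{a^2}{d^2}(S-mI)$. With $e=|a^2-\alpha^2|+|d^2-\delta^2|+|L|$,*
$$\|S^*-\Sigma^*\|^2\le(m-\mu)^2+e,\qquad \|S^*-\Sigma^{**}\|^2\le(m-\mu)^2+3e.$$

The main result follows. It contains Theorems 2 and 3 of [5], together with their counterparts for the other three estimators.

**Theorem 1.** *Under Assumptions 1 and 2, let $S^*$ be any of $S_{\rm u}^*,S_{\rm r}^*,S_{\rm m}^*,S_{\rm s}^*$, and let $M$ be $\Sigma^*$ or $\Sigma^{**}$. There is a constant $C=C(K_1,K_2)$ such that, for all $n\ge4$,*
$$\mathbb E\big[\|S^*-M\|^2\big]\le\frac C{\sqrt n},\qquad \mathbb E\Big[\big|\,\|S^*-\Sigma\|^2-\|M-\Sigma\|^2\big|\Big]\le\frac C{\sqrt n}.$$

We also recover the optimality and uniqueness statement of [5, Theorem 4].

**Corollary 1.** *Let $S^*$ be as in Theorem 1, and let $\hat\Sigma$ be any sequence of linear combinations of $I$ and $S$, with possibly random coefficients. Set $R_n=\mathbb E[\|\hat\Sigma-\Sigma\|^2]-\mathbb E[\|S^*-\Sigma\|^2]$. Then $\liminf R_n\ge0$. Moreover, $R_n\to0$ if and only if $\mathbb E[\|\hat\Sigma-S^*\|^2]\to0$.*

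## 4. Assumptions check

This section compares our hypotheses with the earlier ones and is not used in the proofs. For $p\ge4$, let $\kappa$ be the average of $\mathrm{Cov}[y_{i1}y_{j1},y_{k1}y_{l1}]^2$ over quadruples of distinct indices. The third assumption reads $p^2\kappa/n^2\to0$ in [1] and $p^2\kappa/n\to0$ in [5].

*The condition of [1] is redundant.* For distinct indices, the covariance above equals $\mathbb E[y_{i1}y_{j1}y_{k1}y_{l1}]$. Summing over all quadruples and using Lemma 1,
$$\sum_{i,j,k,l}\mathbb E[y_{i1}y_{j1}y_{k1}y_{l1}]^2=\mathbb E[(y_1^\top y_2)^4]\le K_2p^3.$$
Hence $\kappa=O(1/p)$ and $p^2\kappa/n^2=O(1/n)$.

*The condition of [5] excludes distributions that Theorem 1 covers.* Take $p=2^N\in(n/2,n]$ and index the coordinates by $i\in\mathbb F_2^N$. Let $y_{i1}=\sigma_i\,\zeta\,(-1)^{i\cdot\omega}$, where the $\sigma_i\in[1,2]$ are distinct, $\omega$ is uniform on $\mathbb F_2^N$, and $\zeta$ is an independent uniform sign. These coordinates are centered, uncorrelated and bounded by 2, so Assumptions 1 and 2 hold. For distinct $i,j,k$, the index $l=i+j+k$ differs from all three, and the covariance is at least 1. Thus $\kappa\ge1/(p-3)$ and $p^2\kappa/n>1/2$.

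## 5. Conclusion

The optimality of linear shrinkage with unknown mean follows from a bound on $p/n$ and a bound on average eighth moments. For each of the four estimators, the excess risk over the best linear combination of $I$ and $S$ is $O(n^{-1/2})$. The proof sees the bias corrections of [5] only as terms of order $1/n$. It therefore does not rank the estimators in finite samples, a question which Oriol and Miot study by simulation.

## Appendix

Translating the data changes none of the matrices of Section 2. An orthogonal change of basis conjugates them all and preserves $\langle\cdot,\cdot\rangle$. We may therefore assume that $x_k=y_k$, so that the samples are centered and $\Sigma$ is diagonal.

### A.1. Preliminary inequalities

By the Minkowski and Cauchy–Schwarz inequalities, $O_q$ bounds add, and $O_{2q}(\epsilon)\,O_{2q}(\eta)=O_q(\epsilon\eta)$. In particular,
$$U=O_4(\epsilon),\quad V=U+O_4(\eta)\quad\Longrightarrow\quad\|V\|^2=\|U\|^2+O_2(\epsilon\eta+\eta^2).\tag1$$

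We also use the classical bound for the average $\bar z$ of iid centered real variables $z_1,\dots,z_n$ and an even integer $q$:
$$\mathbb E[\bar z^{\,q}]\le(q/2)^q\,n^{-q/2}\,\mathbb E[z_1^q].\tag2$$
Indeed, $\mathbb E[z_{k_1}\cdots z_{k_q}]$ vanishes unless the indices take at most $q/2$ values. This leaves at most $(q/2)^qn^{q/2}$ terms, each at most $\mathbb E[z_1^q]$ by Hölder's inequality.

Let $w=\frac1p\sum_iy_{i1}^4$. For any diagonal matrix $A$, the Cauchy–Schwarz inequality gives
$$\mathbb E[w^2]\le K_2,\qquad\|\Sigma\|^2\le\mathbb E[w]\le K_2^{1/2},\qquad|y_1|^4\le p^2w,\qquad|y_1^\top Ay_1|\le p\|A\|\sqrt w.\tag3$$
Hence $y_k=O_8(\sqrt p)$. Applying (2) to each term of the bound $|\bar y|^8\le p^3\sum_i\bar y_i^8$ gives $\bar y=O_8(\sqrt{p/n})$. Since $\|uv^\top\|=|u||v|/\sqrt p$ and $p\le K_1n$, we obtain
$$y_ky_k^\top=O_4(n^{1/2}),\qquad y_k\bar y^\top=O_4(1),\qquad\bar y\bar y^\top=O_4(n^{-1/2}).\tag4$$

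### A.2. Proof of Lemma 1

We have $(y_1^\top y_2)^2\le\frac12(|y_1|^4+|y_2|^4)$. Multiply by $(y_1^\top y_2)^2$, use the symmetry between the two samples, integrate over $y_2$, and apply (3):
$$\mathbb E[(y_1^\top y_2)^4]\le\mathbb E\big[|y_1|^4(y_1^\top y_2)^2\big]=\mathbb E\big[|y_1|^4\,y_1^\top\Sigma y_1\big]\le p^3\|\Sigma\|\,\mathbb E[w^{3/2}]\le K_2p^3.\qquad\square$$

### A.3. Proof of Lemma 2

By (3) and (4), $\|\Sigma\|=O(1)$, and the iid centered matrices $\xi_k=y_ky_k^\top-\Sigma$ are $O_4(n^{1/2})$. Set
$$W=\frac1n\sum_k\xi_k,\qquad D=\frac1{n^2}\sum_k\|\xi_k\|^2,\qquad\text{so that}\qquad\|W\|^2-D=\frac2{n^2}\sum_{k<l}\langle\xi_k,\xi_l\rangle.$$

*Concentration.* The variable $D$ is the average of the iid variables $\|\xi_k\|^2/n=O_2(1)$. So $\mathbb E[D]=O(1)$ and, by (2), $D=\mathbb E[D]+O_2(n^{-1/2})$.

The terms $\langle\xi_k,\xi_l\rangle$ with $k<l$ are orthogonal in $L^2$. Indeed, given two different pairs, some index belongs to only one of them, and integrating over that sample gives zero. Next, centering does not increase a second moment. Applying this conditionally on $y_2$, and then on $y_1$,
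$$\mathbb E[\langle\xi_1,\xi_2\rangle^2]\le\mathbb E[\langle y_1y_1^\top,\xi_2\rangle^2]\le\mathbb E[\langle y_1y_1^\top,y_2y_2^\top\rangle^2]=\frac{\mathbb E[(y_1^\top y_2)^4]}{p^2}\le K_2p,$$
where the last step is Lemma 1. Therefore $\mathbb E[(\|W\|^2-D)^2]\le2K_2p/n^2=O(1/n)$, and
$$\|W\|^2=\mathbb E[D]+O_2(n^{-1/2}).\tag5$$
In particular, $W=O_4(1)$.

*Removing the sample mean.* We have $S=\frac n{n-1}(\Sigma+W-\bar y\bar y^\top)$. By (4), $S=O_4(1)$ and
$$S-\Sigma=W+O_4(n^{-1/2}).\tag6$$
Now (1) and (5) give $\|S-\Sigma\|^2=\mathbb E[D]+O_2(n^{-1/2})$. Taking expectations gives $\beta^2=\mathbb E[D]+O(n^{-1/2})$, and the estimate of $\|S-\Sigma\|^2$ follows.

In the same way, (4) gives $(y_k-\bar y)(y_k-\bar y)^\top=y_ky_k^\top+O_4(1)$. As $S$ and $\Sigma$ are $O_4(1)$,
$$\frac n{n-1}\tilde x_k\tilde x_k^\top-S=\xi_k+O_4(1).$$
By (1), the squared norm of the left side is $\|\xi_k\|^2+O_2(n^{1/2})$. Summing over $k$ and dividing by $n^2$,
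$$\bar b^2=D+O_2(n^{-1/2})=\beta^2+O_2(n^{-1/2}).$$

*Linear terms.* Let $A=I$ or $A=\Sigma-\mu I$. Both are diagonal and of bounded norm, so $\langle\xi_k,A\rangle=O_4(1)$ by (3). Then (2) gives $\langle W,A\rangle=O_4(n^{-1/2})$, and (6) gives the same bound for $\langle S-\Sigma,A\rangle$. For the two choices of $A$, this quantity is $m-\mu$ and $L$. $\square$

### A.4. Proof of Lemma 3

Expanding $\|S-\mu I\|^2$ around $mI$ and around $\Sigma$ gives
$$d^2+(m-\mu)^2=\|S-\Sigma\|^2+2L+\alpha^2.$$
By Lemma 2, $d^2=\alpha^2+\beta^2+O_2(n^{-1/2})=\delta^2+O_2(n^{-1/2})$.

Lemma 2 also shows that $\bar b^2$ and $m^2+d^2=\|S\|^2$ are $O_2(1)$. Since $1/c_0^f-1$, $c_1^f$ and $c_2^f$ are $O(1/n)$, we get $B_{\rm u}=\bar b^2+O_2(1/n)$. The matrices $\tilde x_k\tilde x_k^\top$ have average $\frac{n-1}nS$, so $B_{\rm r}=\bar b^2+\frac{\|S\|^2}{n(n-1)^2}$. Hence $B_v=\beta^2+O_2(n^{-1/2})$ in all three cases.

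The map $(s,t)\mapsto\min(s_+,t)$ is 1-Lipschitz in each variable and sends $(\beta^2,\delta^2)$ to $\beta^2$. Thus
$$|b_v^2-\beta^2|\le|B_v-\beta^2|+|d^2-\delta^2|=O_2(n^{-1/2}).$$
Finally, $a_v^2-\alpha^2=(d^2-\delta^2)-(b_v^2-\beta^2)$. $\square$

### A.5. Proof of Lemma 4

The matrix $T=S-mI$ is orthogonal to $I$ and has norm $d$. Put $t=a^2/d^2$ and $\tau=\alpha^2/\delta^2$. Both lie in $[0,1]$, and the identities $td^2=a^2$ and $\tau\delta^2=\alpha^2$ hold even when a denominator vanishes. We have
$$S^*-\Sigma^*=(1-\tau)(m-\mu)I+(t-\tau)T.$$
The first inequality follows, because
$$(t-\tau)^2d^2\le|t-\tau|\,d^2=|a^2-\alpha^2-\tau(d^2-\delta^2)|\le e.$$

For the second, write the projection as $\Sigma^{**}=\mu I+t'T$, with $t'=0$ if $d=0$. Since $T$ and $\Sigma-\mu I$ are both orthogonal to $I$,
$$t'd^2=\langle\Sigma-\mu I,T\rangle=\langle\Sigma-\mu I,S-\mu I\rangle=\alpha^2+L.$$
The first of these equalities and the Cauchy–Schwarz inequality give $|t'|d\le\alpha\le\delta$. Now $\|S^*-\Sigma^{**}\|^2=(m-\mu)^2+h^2$, where $h=|t-t'|d$ satisfies
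$$h\le d+\delta,\qquad hd=|a^2-\alpha^2-L|\le e.$$
If $\delta\le2d$, then $h^2\le3hd\le3e$. Otherwise $\delta+d\le3(\delta-d)$, so $h^2\le3(\delta^2-d^2)\le3e$. $\square$

### A.6. Proof of Theorem 1 and Corollary 1

For $S^*_{\rm u}$, $S^*_{\rm r}$ and $S^*_{\rm m}$, take expectations in Lemma 4. Lemmas 2 and 3 give $\mathbb E[(m-\mu)^2]=O(1/n)$ and $\mathbb E[e]=O(n^{-1/2})$, which proves the first bound of the theorem. It extends to $S_{\rm s}^*$ because $\|S_{\rm s}^*-S_{\rm m}^*\|=\|S_{\rm m}^*\|/n\le\|S\|/n$.

All four estimators lie in $\mathrm{span}(I,S)$. For any $M$ in this space, Pythagoras' theorem gives
$$\|M-\Sigma\|^2-\|S^*-\Sigma\|^2=\|M-\Sigma^{**}\|^2-\|S^*-\Sigma^{**}\|^2.\tag7$$
For $M=\Sigma^*$ or $M=\Sigma^{**}$, both terms on the right have expectation $O(n^{-1/2})$, by the first bound and the triangle inequality. This proves the second bound.

For $M=\hat\Sigma$, identity (7) gives $R_n=\mathbb E[\|\hat\Sigma-\Sigma^{**}\|^2]+O(n^{-1/2})$, where the value $+\infty$ is allowed. Hence $\liminf R_n\ge0$, and $R_n\to0$ exactly when $\mathbb E[\|\hat\Sigma-\Sigma^{**}\|^2]\to0$. By the first bound, this is equivalent to $\mathbb E[\|\hat\Sigma-S^*\|^2]\to0$. $\square$
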